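\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Kb}{K_{\perp}}
\newcommand{\K}[1]{\textbf{K*#1}}

\title{Belief revision, rational inference\\ and local expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund and Lehmann established a bijection between the rational,
consistency-preserving relations and the AGM revisions that satisfy their
minimal influence postulate. A short, self-contained proof is given, in
the same setting: the logic is compact, includes classical logic and has
the deduction theorem, and the inconsistent theory may be revised. Six of
the nine postulates are replaced by one property: below each consistent
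formula, the operation coincides with the expansion of some theory,
wherever that expansion is consistent. This property passes at once from a
relation to the revision built on it. No postulate involving conjunction
has to be checked for that revision, and no model is constructed.
\end{abstract}

\section{Introduction}
\subsection{Belief revision}
A revision tells an agent that believes a theory $K$ what to believe after
learning a formula $\varphi$. The postulates of Alchourr\'on, G\"ardenfors
and Makinson~\cite{AGM,Flux} prescribe the result when $\varphi$ is
consistent with $K$, but leave much freedom when it is not. Freund and
Lehmann~\cite{FL} asked that, in the latter case, the result depend on
$\varphi$ alone. Their main result, Theorem~2 of~\cite{FL}, identifies the
revisions so obtained with the rational, consistency-preserving relations.
The purpose of this paper is to simplify its proof.

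We assume a language closed under the Boolean connectives and a compact
consequence operation $\Cn$, also written $\models$, that includes
classical propositional consequence and satisfies the deduction theorem.
A \emph{theory} is a set closed under $\Cn$, and $\Kb$ is the set of all
formulas. The \emph{expansion} of a theory $T$ by $\varphi$ is
\[
T+\varphi=\Cn(T\cup\{\varphi\})=\{\chi\mid\varphi\to\chi\in T\}.
\]
We say that $\varphi$ is \emph{consistent with} $T$ if
$\neg\varphi\notin T$. This holds exactly when $T+\varphi\neq\Kb$.

\subsection{The postulates}
A \emph{revision} assigns a set of formulas $K*\varphi$ to each theory
$K$, including $\Kb$, and each formula $\varphi$. Here are the eight AGM
postulates, followed by the minimal influence postulate of~\cite{FL}.
\begin{description}\itemsep0pt
\item[K*1] $K*\varphi$ is a theory.
\item[K*2] $\varphi\in K*\varphi$.
\item[K*3] $K*\varphi\subseteq K+\varphi$.
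\item[K*4] $K+\varphi\subseteq K*\varphi$ if $\neg\varphi\notin K$.
\item[K*5] $K*\varphi$ is consistent unless $\varphi$ is a contradiction.
\item[K*6] $K*\varphi=K*\psi$ if $\models\varphi\leftrightarrow\psi$.
\item[K*7] $K*(\varphi\wedge\psi)\subseteq(K*\varphi)+\psi$.
\item[K*8] $(K*\varphi)+\psi\subseteq K*(\varphi\wedge\psi)$ if
  $\neg\psi\notin K*\varphi$.
\item[K*9] $K*\varphi=K'*\varphi$ if $\neg\varphi\in K\cap K'$.
\end{description}
An \emph{operation} will be any map $C$ from formulas to sets of formulas.
The \emph{section} of $*$ at $K$ is the operation
$\varphi\mapsto K*\varphi$. The postulates \K1, \K2 and \K5--\K8 speak of
one section at a time, and make sense for any operation if $K*\varphi$ is
read as $C(\varphi)$. We call these six the \emph{sectional postulates}.

\subsection{Rational relations}
A binary relation $\nm$ on formulas will be identified with the operation
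$C(\varphi)=\{\chi\mid\varphi\nm\chi\}$. It is
\emph{rational}~\cite{KLM,LM} if it obeys the first seven rules below, and
\emph{consistency-preserving} if it obeys the eighth.
\begin{description}\itemsep0pt
\item[Reflexivity] $\varphi\in C(\varphi)$.
\item[Right Weakening] If $\psi\in C(\varphi)$ and $\psi\models\chi$, then
  $\chi\in C(\varphi)$.
\item[And] If $\psi,\chi\in C(\varphi)$, then
  $\psi\wedge\chi\in C(\varphi)$.
\item[Left Logical Equivalence] If
  $\models\varphi\leftrightarrow\psi$, then $C(\varphi)=C(\psi)$.
\item[Or] $C(\varphi)\cap C(\psi)\subseteq C(\varphi\vee\psi)$.
\item[Cautious Monotonicity] If $\psi\in C(\varphi)$, then
  $C(\varphi)\subseteq C(\varphi\wedge\psi)$.
\item[Rational Monotonicity] If $\neg\psi\notin C(\varphi)$, then
  $C(\varphi)\subseteq C(\varphi\wedge\psi)$.
\item[Consistency Preservation] If $\mathbf{false}\in C(\varphi)$, then
  $\varphi$ is a contradiction.
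\end{description}

\subsection{Plan of this paper}
Section~\ref{sec:previous} reviews the earlier arguments and the ideas
borrowed from them. In section~\ref{sec:local}, local expansions are
defined and shown to capture both the sectional postulates and the eight
rules. The representation theorem is proved in section~\ref{sec:rep}, and
section~\ref{sec:closing} compares the proofs. No result from the
literature is assumed.

\section{Arguments previously proposed}\label{sec:previous}
\subsection{The Freund and Lehmann proof}
The proof in~\cite{FL} builds a revision from a relation by a definition
with two branches, and checks the nine postulates for it one by one. Most
of the work goes into \K7 and \K8. Each is split into two cases, and the
derived rule of conditionalization is taken as known. The other direction
appeals to Theorem~1 of~\cite{FL}. Its proof reads several rules off the
postulates and then asserts that they imply rationality, so that Or and
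Cautious Monotonicity are left to the reader.

\subsection{Models, choice functions and assumptions}
A second route uses ranked models. One represents the relation by such a
model~\cite{LM} and inserts the models of $K$ underneath it. This picture
is given in section~4.2 of~\cite{FL}, and is close to Grove's systems of
spheres~\cite{Grove}. As a proof, it requires the completeness theorem for
ranked models. Areces and Becher~\cite{AB} give related constructions of
iterable AGM functions, by spheres and by other means.

The translation between postulates and rules is due to Makinson and
G\"ardenfors~\cite{MG,GM}. The equivalence of items~1 and~2 in
Proposition~\ref{prop:local} is therefore known, and the step from Or to
\K7 is the usual derivation of conditionalization~\cite{KLM}. It is also
known that \K7 and \K8 generalize \K3 and \K4~\cite{Flux}, and that
together they correspond to Arrow's condition on choice
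functions~\cite{Arrow,Lind,Rott,Leh}. Describing inference as deduction
from additional assumptions is familiar from~\cite{GM,KL}.

The property defined next is a variant of Arrow's condition. The change is
that the theory to be expanded is existentially quantified, instead of
being $C(\varphi)$. Our contribution is the use of this form to prove the
theorem.

\section{Local expansions}\label{sec:local}
\subsection{The property}
\begin{definition}
A theory $T$ is a \emph{witness} for the operation $C$ at $\varphi$ if
$\varphi$ is consistent with $T$ and
\[
C(\alpha)=T+\alpha\quad\text{for every $\alpha$ that entails $\varphi$
and is consistent with $T$.}
\]
The operation $C$ is a \emph{local expansion} if it sends every
contradiction to $\Kb$ and has a witness at every other formula.
\end{definition}
Whether $T$ is a witness at $\varphi$ depends only on the values of $C$
\emph{below} $\varphi$, that is, at the formulas that entail $\varphi$.

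\subsection{Local expansions, postulates and rules}
\begin{proposition}\label{prop:local}
For any operation $C$, the following are equivalent.
\begin{enumerate}\itemsep0pt
\item $C$ is rational and consistency-preserving.
\item $C$ satisfies the sectional postulates.
\item $C$ is a local expansion.
\end{enumerate}
\end{proposition}
\begin{proof}
$1\Rightarrow2$. Reflexivity, And, Right Weakening and compactness give
\K1 and \K2. Then \K5 and \K6 restate Consistency Preservation and Left
Logical Equivalence, and \K8 is Rational Monotonicity, since
$C(\varphi\wedge\psi)$ is a theory containing $\psi$. For \K7, let
$\chi\in C(\varphi\wedge\psi)$. By \K1 and \K2, $\psi\to\chi$ belongs to
both $C(\varphi\wedge\psi)$ and $C(\varphi\wedge\neg\psi)$. By Or and \K6
it belongs to $C(\varphi)$, so $\chi\in C(\varphi)+\psi$.

$2\Rightarrow3$. By \K1 and \K2, contradictions are sent to $\Kb$. For any
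other $\varphi$, the theory $T=C(\varphi)$ is consistent with $\varphi$,
by \K2 and \K5. If $\alpha$ entails $\varphi$ and is consistent with $T$,
then $C(\alpha)=C(\varphi\wedge\alpha)=T+\alpha$ by \K6--\K8.

$3\Rightarrow1$. Take an instance of one of the eight rules. Let $\theta$
be $\varphi\vee\psi$ if the rule is Or, and $\varphi$ otherwise. All
arguments of $C$ in the instance are below $\theta$. If $\theta$ is a
contradiction, $C$ sends them all to $\Kb$ and the instance holds. If not,
let $T$ be a witness at $\theta$. For $\alpha$ below $\theta$,
\begin{equation}\label{eq:incl}
C(\alpha)\subseteq T+\alpha,\quad\text{with equality if $\alpha$ is
consistent with $T$},
\end{equation}
because $T+\alpha=\Kb$ when it is not. In particular, $C$ takes the value
$T+\theta$, a consistent theory containing $\theta$, at $\theta$ and at
all its equivalents. This settles Reflexivity, Right Weakening, And, Left
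Logical Equivalence and Consistency Preservation. For Or, (\ref{eq:incl})
gives
\[
C(\varphi)\cap C(\psi)\subseteq(T+\varphi)\cap(T+\psi)=T+\theta=C(\theta).
\]
In either monotonicity rule, the premise implies that $\neg\psi$ is not in
the consistent theory $C(\varphi)=T+\varphi$. Thus $\varphi\wedge\psi$ is
consistent with $T$, and
\[
C(\varphi)=T+\varphi\subseteq T+(\varphi\wedge\psi)=C(\varphi\wedge\psi).
\qedhere
\]
\end{proof}

\section{Revisions and rational relations}\label{sec:rep}
\subsection{Representation result}
For any operation $C$, define the revision $*_C$ by
\begin{equation}\label{eq:def}
K*_C\varphi=
\begin{cases}
C(\varphi)&\text{if }\neg\varphi\in K,\\
K+\varphi&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}[Freund and Lehmann]\label{the:main}
The map that sends $*$ to the relation
\[
\varphi\nm\psi\quad\text{iff}\quad\psi\in\Kb*\varphi
\]
is a bijection from the revisions satisfying \K1--\K9 onto the rational,
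consistency-preserving relations. Its inverse is $C\mapsto *_C$.
\end{theorem}
\begin{proof}
When $\neg\varphi\in K$, \K3 and \K4 are vacuous, and \K9 says that
$K*\varphi=\Kb*\varphi$. When $\neg\varphi\notin K$, \K9 is vacuous, and
\K3 and \K4 say that $K*\varphi=K+\varphi$. So the revisions satisfying
these three postulates are exactly those of the form $*_C$, and $C$ is
recovered from $*_C$ as its section at $\Kb$.

By Proposition~\ref{prop:local}, it remains to show that all sections of
$*_C$ are local expansions if and only if $C$ is one. Necessity is clear,
as $C$ is a section. Conversely, let $C$ be a local expansion, and
consider the section at $K$ and a formula $\varphi$. If
$\neg\varphi\notin K$, then $\varphi$ is not a contradiction, and $K$
itself is a witness at $\varphi$, by~(\ref{eq:def}). If
$\neg\varphi\in K$, then $\neg\alpha\in K$ for every $\alpha$ below
$\varphi$, so the section coincides with $C$ below $\varphi$. It therefore
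inherits from $C$ the value $\Kb$ if $\varphi$ is a contradiction, and a
witness at $\varphi$ if not.
\end{proof}

\subsection{Consequences}
Theorem~1 of~\cite{FL} is contained in the implication $2\Rightarrow1$
above. Its converse, Theorem~4 there, follows from Theorem~\ref{the:main}
with $K=\Kb$. The conservative extension result, Theorem~3 there, follows
just as it does in~\cite{FL}.
\begin{corollary}
If $*$ satisfies \K1--\K8 and $K$ is a theory, some revision satisfying
\K1--\K9 has the same section at $K$ as $*$.
\end{corollary}
\begin{proof}
Let $C$ be that section. By Proposition~\ref{prop:local} and
Theorem~\ref{the:main}, $*_C$ satisfies \K1--\K9. Its section at $K$ is
$C$, by~(\ref{eq:def}) and by \K3 and \K4 for $*$.
\end{proof}

\section{Closing remarks}\label{sec:closing}
\subsection{The proofs compared}
In~\cite{FL}, the logical rules and the two branches of~(\ref{eq:def}) are
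handled together. Since \K7 and \K8 compare the values at $\varphi$ and at
$\varphi\wedge\psi$, one must follow which branch each formula falls into.
Here the two matters are separate. Proposition~\ref{prop:local} concerns a
single operation and never mentions $K$. It also supplies the derivations
that~\cite{FL} leaves out. The proof of Theorem~\ref{the:main} then uses
no inference rule, and one choice of witness disposes of all six sectional
postulates. Of the ranked-model argument, all that is left is a single
theory at each formula. No ordering has to be defined, shown to be
transitive, or shown to have minimal elements.

\subsection{Conclusion and future work}
The theorem holds because being a local expansion is checked below one
formula at a time. Below a formula consistent with $K$, the theory $K$ is
a witness. Below any other formula, the revision is just the given
relation. Freund and Lehmann also ask what happens without \K8. The
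present argument does not address this, since every local expansion
satisfies \K8. A weaker notion of witness would be needed.

\end{document}
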